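# Lossless Spectral Truncation: How Much of the Laplacian Spectrum Determines a Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

Laplacian graph autoencoders rest on a reconstruction guarantee that uses all eigenvectors, but they are run with only the lowest ones. We determine when this truncation loses nothing. First, every connected graph is determined, among all graphs, by its eigenpairs with eigenvalue at most $6/r$, where $r$ is its smallest effective resistance. The constant is optimal up to a factor of $3/2$. Second, a minor-closed class admits one cutoff for graphs of all sizes if and only if it excludes some $K_{2,t}$. Every such class has a noise-tolerant lossless autoencoder with $O(\log n)$ dimensions per node. Third, the exact cutoff for trees of diameter at least four is $(3-\sqrt5)/2$. Finally, a fixed number of eigenvectors fails even on typical inputs. A uniformly random tree needs linearly many, and a uniformly random planar graph needs all but $o(n)$.

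## 1 Introduction

A latent generative model for graphs needs an autoencoder that returns every edge correctly. Siraudin and Morris [19] build their autoencoder, LG-VAE, on Laplacian positional encodings, from which adjacency can provably be recovered [15]. That guarantee requires all $n$ eigenpairs. Their implementation keeps the lowest $k$, and they list this gap among the limitations of the method. Their ablation shows that it matters: on trees with 64 nodes, the rate of exact reconstruction rises from $0.47$ at $k=8$ to $0.97$ at $k=16$.

This raises three questions.

- **(Q1)** Which frequencies can be discarded without losing the graph?
- **(Q2)** For which graph classes does one cutoff work at every size, with a decoder that tolerates noise?
- **(Q3)** How many eigenvectors does a typical graph need?

**Present work.** We answer these questions for the combinatorial Laplacian of undirected graphs.

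1. We prove a sampling theorem for the edge set of any connected graph. The cutoff is six times the largest effective conductance and has no further dependence on size or degree (Theorem 1).
2. We characterize the minor-closed classes that admit a fixed cutoff, and give a robust autoencoder for each of them (Theorem 2).
3. We show that the exact cutoff for trees is $(3-\sqrt5)/2$ (Theorem 3).
4. We show that almost every tree attains this cutoff, and that almost every planar graph needs $(1-o(1))n$ eigenvectors (Theorem 4).

*For trees and outerplanar graphs, a fixed frequency cutoff is lossless at every size, whereas a fixed number of eigenvectors is not. For planar graphs, neither is.*

## 2 Related work

**Truncated encodings.** Flora et al. [7] construct pairs of graphs that $\Omega(n)$ low eigenspaces fail to distinguish. Their result is a worst-case lower bound. Our lower bounds hold for almost all trees and planar graphs, and we also prove upper bounds. Nguyen-Cong et al. [16] give a heuristic argument for approximate recovery from low eigenvectors, and prove exact local recovery under a separation assumption on the heat kernel. Segarra et al. [18] recover graphs from complete or partial eigenbases under algebraic conditions on the instance. We know of no earlier sharp cutoff for trees, or of a characterization of the classes that admit a cutoff.

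**Spectral and electrical inverse problems.** Schwenk [17] and McKay [13] showed by exchanging limbs that almost all trees have cospectral mates. Theorem 4(b) follows their strategy, with an exchange that also preserves eigenvectors. Our planar obstruction is a case of the edge principle of Merris [14]. Blåsten et al. [4] observe all frequencies on a subset of the nodes, whereas we observe low frequencies on all nodes. Reconstruction from effective resistances is studied in [3, 9].

**Borrowed techniques.** The encoder in Theorem 2 is a low-pass version of the random projection of Spielman and Srivastava [20]. Its decoder searches over small separators, as in graphical model selection [2]. The proof for trees builds on the structure theory of Fiedler vectors [6, 11].

## 3 Background

**Notations.** Graphs are finite and simple, with node set $V$ and $n=|V|\ge2$. The Laplacian $L=D-A$ has eigenvalues $0=\lambda_1\le\dots\le\lambda_n$ and pseudoinverse $L^+$. We write $P_\lambda$ for the orthogonal projector onto $\ker(L-\lambda)$, and $N_G(\omega)$ for the number of eigenvalues at most $\omega$, counted with multiplicity. For connected $G$, the effective resistances and their minimum are
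$$R(x,y)=(e_x-e_y)^\top L^+(e_x-e_y),\qquad r(G)=\min_{x\ne y}R(x,y).$$
Throughout,
$$\tau=\frac{3-\sqrt5}{2}=0.381\ldots$$

**Truncated encodings.** Two graphs on $V$ *agree up to* $\omega$ if they have the same $P_\lambda$ for all $\lambda\le\omega$. They *agree below* $\omega$ if this holds for all $\lambda<\omega$. Equivalently, they have identical truncated positional encodings for suitable eigenbases.

A vector $f$ is *$\omega$-invisible* if $P_\lambda f=0$ for all $\lambda\le\omega$. For $\omega>0$, a nonzero $\omega$-invisible vector sums to zero and satisfies
$$f^\top L^+f<\frac{\|f\|^2}{\omega},\qquad \|L^+f\|^2<\frac{f^\top L^+f}{\omega}.\tag{1}$$
If a Laplacian $L'$ has all eigenpairs of $L$ up to $\omega$, then by symmetry every vector in the range of $L-L'$ is $\omega$-invisible.

## 4 Lossless spectral truncation

All proofs are in Appendix B.

### 4.1 A sampling theorem for graphs

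**Theorem 1.** *Let $G$ be connected and let $G'$ be any graph on the same nodes. If every eigenpair of $G$ with eigenvalue at most $6/r(G)$ is an eigenpair of $G'$, then $G'=G$. The constant $6$ cannot be replaced by any number below $4$.*

The proof bounds the rank of $L-L'$ in two incompatible ways. An invisible row must have a large diagonal entry, which forces the rank up. Foster's theorem limits the number of independent invisible vectors on any node set, which forces it down.

It is essential that edges are unweighted. For a star with center $c$, let $f=Le_c$. For small $\varepsilon>0$, the matrix $L-\varepsilon ff^\top$ is a weighted Laplacian that differs from $L$ only in its top eigenvalue.

### 4.2 Classes with a fixed cutoff

Let $\Lambda$ be the diagonal matrix of eigenvalues in $(0,\omega]$, and let $U$ hold corresponding orthonormal eigenvectors. Consider the encoder
$$Z=d^{-1/2}\,U\Lambda^{-1/2}\Gamma\in\mathbb R^{n\times d},\tag{2}$$
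where $\Gamma$ has independent standard Gaussian entries. The law of $Z$ is permutation-equivariant and does not depend on the choice of signs or bases.

**Theorem 2.** *For a minor-closed class $\mathcal C$, the following are equivalent.*

1. *Some $K_{2,t}$, $t\ge2$, is not in $\mathcal C$.*
2. *For some $\omega$, connected members of $\mathcal C$ that agree up to $\omega$ are isomorphic.*
3. *For some $\omega$, no connected member of $\mathcal C$ agrees up to $\omega$ with any other graph.*
4. *There are $\omega,\eta,C>0$ and a polynomial-time permutation-equivariant decoder with the following property. Let $G\in\mathcal C$ be connected, $\delta\in(0,1)$, and $d\ge C\log(n/\delta)$. With probability at least $1-\delta$, the decoder returns $G$ on every matrix whose rows lie within distance $\eta$ of the corresponding rows of $Z$.*

*If $K_{2,t}\notin\mathcal C$, statement 3 holds with $\omega=6(1+(t-1)^2)$.*

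For example, the eigenpairs up to $30$ determine every connected outerplanar graph, whatever its degrees. No cutoff works for all planar graphs, or even for all series-parallel graphs.

### 4.3 The exact cutoff for trees

Call a node *silent* if every eigenvector with eigenvalue in $(0,\tau]$ vanishes on it.

**Theorem 3.** *Let $T$ be a tree of diameter at least four, and let $T'$ be a tree that agrees with $T$ up to $\tau$. Then $T'\cong T$. In fact, either $T'=T$, or $T'$ arises by exchanging the labels of a silent node and an adjacent silent leaf. Moreover, $N_T(\tau)\le n/2$.*

*The cutoff is sharp: for every $n\ge7$, there are non-isomorphic $n$-node trees of diameter four that agree below $\tau$.*

The excluded trees are stars and double stars. The constant $\tau$ is the lowest eigenvalue whose eigenvectors can tell apart two pendant two-node paths attached to the same node. By this frequency, the whole tree has been resolved.

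### 4.4 Typical graphs

**Theorem 4.** *Let $T$ be a uniformly random tree on $\{1,\dots,n\}$, and let $G$ be a uniformly random connected planar graph on this set. There are constants $\kappa\in(0.16,1/2]$ and $c>0$ such that $N_T(\tau)/n\to\kappa$ in probability and, for each fixed $\varepsilon>0$, the following hold with probability tending to one.*

- *(a) No other tree agrees with $T$ up to $\tau$, but some other tree agrees with $T$ below $\tau$. Moreover, no deterministic permutation-equivariant node-level autoencoder reconstructs $T$ when its encoder receives the adjacency matrix and the eigenpairs below $\tau$.*
- *(b) Some tree not isomorphic to $T$ has the same lowest $\lfloor cn\rfloor$ eigenpairs.*
- *(c) Some connected planar graph not isomorphic to $G$ has the same lowest $\lfloor(1-\varepsilon)n\rfloor$ eigenpairs.*

Thus, if whole eigenspaces are retained, exactly $(\kappa+o(1))n$ eigenvectors are needed to determine a random labeled tree. By (b), the need for linearly many persists when only the isomorphism type is required.

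## 5 Relation to the LG-VAE experiments

This section is heuristic, and no proof depends on it. In a large random tree, the expected number of pairs of two-node branches at a common node is about $e^{-4}n/2$. For $n=64$ this is $0.59$, so roughly half of such trees should contain the obstruction behind Theorem 4(a). This fits the accuracies $0.465$ and $0.469$ reported in [19] for $k=4$ and $k=8$. Both values of $k$ lie below $64\kappa$.

The comparison has limits. LG-VAE injects noise to break symmetries, so Theorem 4(a) does not formally apply to it. Our results also do not explain its drop in accuracy at $k=64$. Finally, its success on planar graphs is compatible with Theorem 4(c), since that benchmark is not uniform and the encoder also reads the edges.

## 6 Limitations and possible remedies

Theorem 1 says nothing when $6/r(G)$ exceeds the largest eigenvalue, as it does for regular graphs. Its optimal constant lies between $4$ and $6$. For $K_{2,t}$-minor-free graphs, the optimal cutoff lies between $t-1$ and $6(1+(t-1)^2)$. A linear bound in Lemma B.2 would settle its order.

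Theorems 1 and 3 assume exact eigenpairs. Theorem 2 tolerates noise, but its constants are large. We do not treat the magnetic Laplacian, for which the electrical arguments would need a replacement.

## 7 Conclusion

Effective resistance bounds the frequency needed to determine a graph. Among minor-closed classes, $K_{2,t}$ is the only obstruction to a fixed cutoff, and for trees the exact cutoff is $(3-\sqrt5)/2$. Typical trees need linearly many eigenvectors. Even so, low-pass encodings with a larger constant cutoff can be compressed to logarithmic width and still be decoded exactly.

## A Additional background

**Electrical networks.** Let $G$ be connected, let $S\subseteq V$ with $|S|\ge2$, and put $\bar S=V\setminus S$. The Schur complement
$$L^S=L_{SS}-L_{S\bar S}L_{\bar S\bar S}^{-1}L_{\bar SS}$$
is the Laplacian of a connected weighted graph on $S$. Its weights satisfy $c^S_{xy}\ge A_{xy}$, and $c^S_{xy}=0$ if every $x$–$y$ path has an interior node in $S$. For zero-sum $f$ supported on $S$, we have $f^\top(L^S)^+f=f^\top L^+f$. Dirichlet's principle states that
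$$1/R(x,y)=\min\{\psi^\top L\psi:\ \psi(x)=0,\ \psi(y)=1\}.$$

**Branches.** A *branch* of a tree $T$ at a node $c$ is a component $B$ of $T-c$. Its *top* $b$ is its node adjacent to $c$. Let $L_B$ be the principal submatrix of $L$ on $B$, with least eigenvalue $\mu(B)>0$. By Perron–Frobenius, $\mu(B)$ is simple and has a positive eigenvector, the *ground state*. Also, $(L_B-\lambda)^{-1}$ is entrywise positive for $\lambda<\mu(B)$.

Direct computation gives $\mu(B)=1$ if $|B|=1$ and $\mu(B)=\tau$ if $|B|=2$. The constant test vector gives $\mu(B)\le1/|B|$. Hence
$$\mu(B)\le\tau\quad\text{whenever }|B|\ge2.\tag{3}$$
For an eigenpair $(\lambda,u)$ of $L$, restricting the eigenvalue equation to $B$ and then summing it gives
$$(L_B-\lambda)\,u|_B=u(c)\,e_b,\qquad u(b)-u(c)=\lambda\sum_{w\in B}u(w).\tag{4}$$

Put $g_B(z)=((L_B-z)^{-1})_{bb}$ and $g_c(z)=((L-z)^{-1})_{cc}$. Schur complementation gives
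$$\frac1{g_B}=\deg b-z-\sum_{B'\subset B\text{ at }b}g_{B'},\qquad \frac1{g_c}=\deg c-z-\sum_{B\text{ at }c}g_B.\tag{5}$$
Each $g$ has the form $\sum_i w_i/(\theta_i-z)$ with $w_i>0$. Its poles and zeros therefore strictly alternate, starting with a pole. Since residues cannot cancel, every pole of a summand in (5) is a zero of the function $g$ on the left. The poles of $g_c$ are the $\lambda$ with $P_\lambda e_c\ne0$, and $\mu(B)$ is a pole of $g_B$.

We use four published results.

**(F1) Fiedler vectors [6, 11].** Every tree satisfies one of the following.

- *Type I.* There is a node $c$ such that $\lambda_2=\min_B\mu(B)$ over the branches at $c$, and at least two branches attain the minimum.
- *Type II.* The eigenvalue $\lambda_2$ is simple. Its eigenvector has no zero entry and changes sign across exactly one edge.

**(F2) Fringe subtrees [1, 10].** Root a uniformly random labeled tree at a uniformly random node, and let $T_v$ consist of $v$ and its descendants. For every finite rooted tree $H$, the fraction of nodes with $T_v\cong H$ converges in probability to $\Pr(\mathcal T\cong H)>0$. Here $\mathcal T$ is the Poisson(1) Galton–Watson tree, which is almost surely finite.

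**(F3) Pendant subgraphs [12].** Fix a rooted connected planar graph $H$. With probability tending to one, a uniformly random connected labeled planar graph contains an induced copy of $H$ joined to the rest by a single edge at its root.

**(F4) Gaussian matrices [5].** For $m\le d$ and $a>0$, all singular values of a standard Gaussian $d\times m$ matrix lie within $\sqrt m+a$ of $\sqrt d$ with probability at least $1-2e^{-a^2/2}$.

## B Proofs

### B.1 The sampling theorem

**Lemma B.1.** *For connected $G$ and $|S|\ge2$,*
$$\tfrac12\operatorname{tr}L^S=\sum_{\{x,y\}\subseteq S}c^S_{xy}\le\frac{|S|-1}{r(G)}.$$

*Proof.* Foster's identity [8] for $L^S$ reads $\sum c^S_{xy}R(x,y)=\operatorname{tr}(L^S(L^S)^+)=|S|-1$. Every resistance is at least $r(G)$. ∎

**Proof of Theorem 1.** Put $r=r(G)$, $\omega=6/r$ and $M=L-L'$. Every vector in the range of $M$ is $\omega$-invisible for $G$. Suppose that $M\ne0$, and let $S$ index its nonzero rows.

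*The diagonal is large.* Fix $x\in S$. The column $f=Me_x$ has $k_x\ge1$ nonzero off-diagonal entries, all equal to $\pm1$, and a diagonal entry $\delta_x$. Its support $X$ has between $2$ and $k_x+1$ nodes. Let $\psi=\operatorname{sign}f$ on $X$. Lemma B.1 gives $\psi^\top L^X\psi\le4k_x/r$. By Cauchy–Schwarz and (1),
$$k_x^2\le\langle f,\psi\rangle^2\le(f^\top L^+f)(\psi^\top L^X\psi)<\frac{k_x+\delta_x^2}{\omega}\cdot\frac{4k_x}{r}=\frac23k_x(k_x+\delta_x^2).$$
Hence $\delta_x^2>k_x/2$.

*The rank is large.* Divide each row $x$ of $M_{SS}$ by $\delta_x$ to obtain a matrix $Q$. Then $\operatorname{tr}Q=|S|$ and $\|Q\|_F^2=\sum_x(1+k_x/\delta_x^2)<3|S|$. Therefore
$$\operatorname{rank}M=\operatorname{rank}Q\ge\frac{(\operatorname{tr}Q)^2}{\|Q\|_F^2}>\frac{|S|}3.$$

*The contradiction.* Every nonzero $f$ in the range of $M$ is supported on $S$, sums to zero, and satisfies $f^\top(L^S)^+f<\|f\|^2/\omega$. Apply the min-max principle on the zero-sum subspace of $\mathbb R^S$. It shows that at least $\operatorname{rank}M$ eigenvalues of $L^S$ exceed $\omega$. Thus $\operatorname{tr}L^S>\omega|S|/3=2|S|/r$, contradicting Lemma B.1.

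*The constant.* For $m\ge2$, the graph $K_{m,m}$ has eigenvalues $0,m,2m$ and $r=(2m-1)/m^2$. Its complement has all of its eigenpairs with eigenvalue $0$ or $m$. So the conclusion fails for every cutoff below $2m=(4-2/m)/r$. ∎

### B.2 Minor-closed classes

**Lemma B.2.** *If $G$ is connected and has no $K_{2,t}$ minor, then $1/r(G)\le1+(t-1)^2$.*

*Proof.* Fix $x\ne y$ and put $s=t-1$. For each $j\ge0$, we construct an ordered partition of $V$ into possibly empty sets
$$W_0,\ Q_1,\ W_1,\ \dots,\ Q_{2^j},\ W_{2^j}.$$
We call the $W_i$ *walls* and the $Q_i$ *rooms*. They will satisfy $W_0=\{x\}$, $W_{2^j}=\{y\}$, $|W_i|\le s$, and the following.

- (i) All neighbors of $Q_i$ lie in $W_{i-1}\cup Q_i\cup W_i$.
- (ii) Each node of $W_i$ has a path to $x$ within the parts up to $W_i$, and a path to $y$ within the parts from $W_i$ on.

For $j=0$, take $Q_1=V\setminus\{x,y\}$. To pass from $j$ to $j+1$, we split each room $Q_i$. Let $X$ and $Y$ be the sets of its nodes with a neighbor in $W_{i-1}$ and in $W_i$, respectively.

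There are at most $s$ disjoint $X$–$Y$ paths in $G[Q_i]$. Indeed, by (ii), $W_{i-1}$ lies in a connected set within the parts before $Q_i$, and $W_i$ lies in a connected set within the parts after it. Contracting these two sets and each of $t$ disjoint paths would give a $K_{2,t}$ minor.

By Menger's theorem, some set $W\subseteq Q_i$ with $|W|\le s$ meets all $X$–$Y$ paths in $G[Q_i]$. It consists of one node from each of $|W|$ disjoint such paths. Let $Q'$ be the set of nodes reachable from $X\setminus W$ in $G[Q_i\setminus W]$, and let $Q''=Q_i\setminus(W\cup Q')$. Replace $Q_i$ by $Q',W,Q''$.

The set $Q'$ avoids $Y$, the set $Q''$ avoids $X$, and no edge joins them. This gives (i). Each of the disjoint paths runs in $Q'$ before its node of $W$ and in $Q''$ after it. This gives (ii).

At stage $J$, set $\psi=i/2^J$ on $W_i$ and on $Q_{i+1}$. Edges with an end in a room contribute at most $|E(G)|\,4^{-J}$ to $\psi^\top L\psi$. A possible edge $xy$ contributes $1$.

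Consider any other edge between distinct walls. By (i), it joins a wall created in some step $j\to j+1$ to one of the two walls that bounded its room. There are at most $2^j\cdot2s^2$ such edges for each $j$, and $\psi$ changes by $2^{-j-1}$ along each. Dirichlet's principle gives
$$\frac1{R(x,y)}\le1+\sum_{j\ge0}2^{j+1}s^2\,4^{-j-1}+|E(G)|\,4^{-J}=1+s^2+|E(G)|\,4^{-J}.$$
Let $J\to\infty$. ∎

**Lemma B.3** (cf. [14]). *If non-adjacent nodes $x,y$ have the same neighborhood, of size $t$, then $G$ and $G+xy$ agree below $t$.*

*Proof.* The vector $f=e_x-e_y$ satisfies $Lf=tf$. The new Laplacian $L+ff^\top$ equals $L$ on $f^\perp$ and has eigenvalue $t+2$ on $f$. ∎

Applied to $K_{2,t-1}$, this also gives the lower bound $t-1$ stated in Section 6.

**Proof of Theorem 2.** Theorem 1 and Lemma B.2 give $1\Rightarrow3$ with the stated cutoff, and $3\Rightarrow2$ is immediate.

For $2\Rightarrow1$, suppose that $\mathcal C$ contains every $K_{2,t}$. Then it also contains $K_{2,t}+xy$, where $\{x,y\}$ is the side of size two, because this graph is a minor of $K_{2,t+1}$. Lemma B.3 then rules out every cutoff.

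For $4\Rightarrow2$, note that graphs agreeing up to $\omega$ give the same law for $Z$. Taking $\delta=1/3$ shows that they are equal.

It remains to prove $1\Rightarrow4$. Put
$$\beta=2t^3,\qquad\varepsilon=\frac1{20\beta},\qquad\omega=\frac\beta\varepsilon,\qquad\eta=\frac{\varepsilon}{\sqrt{(t+1)\beta}}.$$
Call $S$ *small* if $2\le|S|\le t+1$. For small $S$, Lemmas B.1 and B.2 give $\|L^S\|\le\beta$. So every zero-sum $f$ supported on $S$ satisfies
$$q(f):=f^\top L^+f\ge\|f\|^2/\beta.$$
We bound three sources of error for such $f$.

- *Truncation.* For $w_f=\Lambda^{-1/2}U^\top f$, we have $0\le q(f)-\|w_f\|^2\le\|f\|^2/\omega\le\varepsilon q(f)$.
- *Projection.* For fixed $S$, the vectors $w_f$ span at most $t$ dimensions. There are at most $n^{t+1}$ small sets. By (F4) and a union bound, $\|Z^\top f\|$ lies between $(1-\varepsilon)\|w_f\|$ and $(1+\varepsilon)\|w_f\|$ for all $S$ and $f$ with probability at least $1-\delta$. This needs $d\ge C\log(n/\delta)$ with $C=O(t/\varepsilon^2)$.
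- *Noise.* If the rows of $\tilde Z-Z$ have norm at most $\eta$, then $\|(\tilde Z-Z)^\top f\|\le\eta\sqrt{t+1}\,\|f\|\le\varepsilon\sqrt{q(f)}$.

Together these give
$$(1-3\varepsilon)^2q(f)\le\|\tilde Z^\top f\|^2\le(1+3\varepsilon)^2q(f).$$
Let $\Pi$ project $\mathbb R^S$ onto its zero-sum subspace, and define $\tilde L^S=(\Pi\tilde Z_S\tilde Z_S^\top\Pi)^+$. Inverting the last inequality yields
$$(1+3\varepsilon)^{-2}L^S\preceq\tilde L^S\preceq(1-3\varepsilon)^{-2}L^S.$$
Hence $\|\tilde L^S-L^S\|\le7\varepsilon\beta<1/2$.

The decoder declares $xy$ an edge if $-\tilde L^S_{xy}>1/2$ for every small $S$ containing $x$ and $y$. It is equivariant and uses $n^{O(t)}$ arithmetic operations.

If $xy$ is an edge, then $c^S_{xy}\ge1$ for every such $S$, so the pair is accepted. Otherwise, there are at most $t-1$ internally disjoint $x$–$y$ paths. By Menger's theorem, at most $t-1$ nodes separate $x$ from $y$. With $x$ and $y$, they form a small set on which $c^S_{xy}=0$, so the pair is rejected. ∎

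### B.3 Trees

For a node $v$, let $\ell(v)$ be the least $\lambda>0$ with $P_\lambda e_v\ne0$, and put $h(v)=\|P_{\ell(v)}e_v\|$. Thus $v$ is silent exactly when $\ell(v)>\tau$. Write $v\succ w$ if $\ell(v)<\ell(w)$, or if $\ell(v)=\ell(w)$ and $h(v)>h(w)$.

We use (F1) to divide the tree into rooted subtrees called *zones*.

- In Type I, root the tree at $c$. Call a branch at $c$ *critical* if $\mu(B)=\lambda_2$. The zones are the critical branches and the set $Y_0$ of all remaining nodes.
- In Type II, the zones are the two sides of the sign-changing edge, each rooted at its end of that edge.

As before, $T_v$ consists of $v$ and its descendants.

**Lemma B.4.** *On each zone $Y$, the function $\ell$ has a constant value $\ell_Y$. The restrictions to $Y$ of the $\ell_Y$-eigenvectors are the multiples of one positive vector $u_Y$, which strictly increases from parent to child. Every node $v$ has at most one neighbor $w$ with $w\not\succ v$.*

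*If $\lambda_2\le\tau$ and silent nodes exist, then the tree is of Type I and the silent nodes form $Y_0$. In this case $Y_0$ consists of $c$ and leaves adjacent to $c$.*

*Proof.* In Type II, take $\ell_Y=\lambda_2$ and the Fiedler vector with the appropriate sign.

In Type I, let $u$ be a $\lambda_2$-eigenvector. Taking the inner product of the first equation in (4) with the ground state of a critical branch gives $u(c)=0$. By the same equation, $u$ vanishes on $Y_0$ and is a multiple of the ground state on each critical branch. Conversely, normalize the ground states of two critical branches to equal $1$ at their tops. Their difference is a $\lambda_2$-eigenvector. This gives $\ell_Y$ and $u_Y$ for critical branches, and shows that $\ell(c)>\lambda_2$.

Now let $B$ be a non-critical branch at $c$. By (5), $g_c$ vanishes at $\lambda_2$ and at $\mu(B)$, so it has a pole strictly between them. Hence
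$$\ell(c)<\mu(B).\tag{6}$$
For every eigenpair with $0<\lambda\le\ell(c)$, equation (4) gives $u|_B=u(c)(L_B-\lambda)^{-1}e_b$. The vector multiplying $u(c)$ is positive. This gives $\ell_{Y_0}=\ell(c)$ and the vector $u_{Y_0}$.

If $v$ and its parent $p$ lie in the same zone $Y$, then $T_v\subseteq Y$. The second equation in (4) gives $u_Y(v)>u_Y(p)$. Since $h$ is proportional to $u_Y$ on $Y$, we get $v\succ p$. If they lie in different zones, then $\ell(v)=\lambda_2<\ell(p)$, and again $v\succ p$. Every node has at most one neighbor that is not its child, which proves the claim about neighbors.

If $\lambda_2\le\tau$, only the zone $Y_0$ can be silent. In that case, (6) and (3) force every non-critical branch at $c$ to be a single node. ∎

The next lemma identifies all collisions between rows of the truncated encoding.

**Lemma B.5.** *Suppose that $\lambda_2\le\tau$, that $x\ne y$, and that $e_x-e_y$ is $\tau$-invisible. Then $x$ and $y$ are both silent, or they are non-silent leaves with a common neighbor.*

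*Proof.* Every eigenvector with eigenvalue at most $\tau$ takes equal values at $x$ and $y$. If one of the nodes is silent, so is the other. Assume that neither is.

*Reduction to one zone.* The nodes lie in the same zone. In Type II, this follows from the signs of the Fiedler vector. In Type I, each critical branch has a $\lambda_2$-eigenvector that is positive on it and nonpositive elsewhere.

Call the common zone $Y$, and write $u=u_Y$ and $\lambda=\ell_Y\le\tau$. Since $u(x)=u(y)$, neither node is an ancestor of the other. Their distance $s$ is therefore at least $2$.

*Comparing siblings.* Suppose that $v$ and its parent $p$ lie in $Y$. By (4),
$$u(v)=\frac{u(p)}{1-\lambda F_v},\qquad F_v=\sum_{w\in T_v}\frac{u(w)}{u(v)}\ge1,$$
and the denominator is positive. If $|T_v|=1$, then $F_v=1$. Every child of $v$ has value at least $u(v)/(1-\lambda)$, with equality for leaves. Hence $F_v=1+1/(1-\lambda)$ if $|T_v|=2$, and $F_v$ is strictly larger if $|T_v|\ge3$. We obtain:

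> $(*)$ Among siblings in $Y$, the value $u(v)$ strictly increases through the classes $|T_v|=1$, $|T_v|=2$ and $|T_v|\ge3$. It is constant on each of the first two classes.

*Two-node branches.* Two two-node branches at a common node form a five-node path with that node. The vector with entries
$$(1,\ 1-\tau,\ 0,\ -(1-\tau),\ -1)\tag{7}$$
on this path and zeros elsewhere is a $\tau$-eigenvector, because $\tau^2=3\tau-1$. It separates corresponding nodes of the two branches.

*An energy bound.* Let $x=v_0,\dots,v_s=y$ be the path from $x$ to $y$. Delete its edges, and let $n_i$ be the size of the component containing $v_i$. The potential $L^+(e_x-e_y)$ has mean zero and, up to one additive constant, equals $-i$ on the $i$-th component. Also, $R(x,y)=s$. The second inequality in (1) therefore gives
$$\Psi(n_0,\dots,n_s):=\min_{a\in\mathbb R}\sum_{i=0}^sn_i(i-a)^2<\frac s\tau<2.62\,s.\tag{8}$$
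The function $\Psi$ is nondecreasing in each argument and invariant under reversal. We distinguish four cases.

1. **$s\ge5$.** Here $\Psi\ge s(s+1)(s+2)/12\ge3.5\,s$, contradicting (8).
2. **$s=4$.** Both $\Psi(2,1,1,1,1)=40/3$ and $\Psi(1,2,1,1,1)=65/6$ exceed $10.48$. So $n_0=n_1=n_3=n_4=1$. Then (7) separates $x$ from $y$, a contradiction.
3. **$s=3$.** By symmetry, assume that $x$ is a sibling of the parent $y'$ of $y$. Since $\Psi(3,1,1,1)=8>7.86$, we have $|T_x|=n_0\le2$. As $|T_{y'}|\ge2$, statement $(*)$ gives $u(x)\le u(y')<u(y)$, a contradiction.
4. **$s=2$.** The nodes are siblings. Since $\Psi(3,1,3)=6>5.24$, one of $|T_x|$ and $|T_y|$ is at most $2$. By $(*)$, the two sizes are equal. Size $2$ is excluded by (7), so both nodes are leaves. ∎

**Proof of Theorem 3.** Some node of $T$ has two branches with at least two nodes each. By (3) and interlacing, $\lambda_2(T)\le\tau$. Hence $\lambda_2(T')\le\tau$ as well, and both lemmas apply to both trees.

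The trees have the same silent nodes. For non-silent $v$, the relation $w\succ v$ depends only on the projectors up to $\tau$, so it is the same in both trees.

*Aligning silent nodes.* Suppose that silent nodes exist. By Lemma B.4, they induce a star in each tree, and only its center has non-silent neighbors. Let the centers be $c$ in $T$ and $c'$ in $T'$. If $c\ne c'$, exchange these two labels in $T'$. This preserves every $P_\lambda$ with $\lambda\le\tau$. We may thus assume that $c=c'$, and it remains to show that $T=T'$.

*A maximal disagreement.* Suppose that $T\ne T'$. The trees have the same edges between silent nodes, so some non-silent node has different neighborhoods in them. Choose such a node $v$ that is maximal under $\succ$.

If $w$ is adjacent to $v$ in only one tree, then $w$ also has different neighborhoods. Hence $w\not\succ v$, either by maximality or because $w$ is silent. By Lemma B.4, $v$ therefore has at most one neighbor $p$ only in $T$, and at most one neighbor $p'$ only in $T'$. The invisible vector $(L-L')e_v$ is thus one of
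$$e_v-e_p,\qquad e_{p'}-e_v,\qquad e_{p'}-e_p.$$
The first two contradict Lemma B.5 in $T$ and $T'$, respectively. Indeed, $v$ is not silent, and leaves with a common neighbor are not adjacent.

In the third case, $p\ne p'$. If both are silent, both equal the center $c$, because each has the non-silent neighbor $v$. This is impossible. By Lemma B.5, $p$ is then a non-silent leaf of $T$ attached to $v$. Every eigenpair of $T$ satisfies $u(v)=(1-\lambda)u(p)$. Since $\ell(p)\le\tau<1$, we get $\ell(v)=\ell(p)$ and $h(v)<h(p)$. So $p\succ v$, a contradiction. Hence $T=T'$.

*Counting.* Every tree has a spanning forest of stars, each with at least two nodes. A star has exactly one eigenvalue below $1$, and adding edges does not decrease any eigenvalue. So $N_T(\tau)\le n/2$.

*Sharpness.* Attach $j\in\{2,3\}$ two-node branches and $n-1-2j$ leaves to one node. Deleting this node's row and column leaves a matrix whose least eigenvalue $\tau$ has multiplicity $j$. By interlacing, $\lambda_2=\tau$. The two resulting trees have diameter four, are not isomorphic, and agree below $\tau$. ∎

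### B.4 Random graphs

**Lemma B.6.** *If a tree has two disjoint branches that are seven-node paths attached at an end, then it has no silent node.*

*Proof.* For such a branch, the poles of $g_B$ are $2-2\cos((2i-1)\pi/15)$ for $i=1,\dots,7$. The first two lie in $(0,\tau]$. By (5) and the alternation of poles and zeros, the number of poles in $(0,\tau]$ cannot decrease when we pass from a branch to a branch containing it.

Given a node $c$, one of the two paths avoids $c$ and so lies in a branch at $c$. Hence $g_c$ has two zeros in $(0,\tau]$ and a pole between them. Thus $c$ is not silent. ∎

For a branch $B$ with top $b$, define $m_B(z)=\mathbf 1^\top(L_B-z)^{-1}e_b$. This depends only on $B$ as a rooted tree. The summation in (4) gives the recursion
$$m_B=\frac{F_B}{1-zF_B},\qquad 1-zF_B=\frac1{g_B},\qquad F_B=1+\sum_{B'\subset B\text{ at }b}m_{B'}.\tag{9}$$
Let $H_{abc}$ be the rooted tree of height three whose nodes at depths $0$, $1$ and $2$ have $a$, $b$ and $c$ children, respectively.

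**Lemma B.7.** *Let $\mathcal A$ consist of five copies each of $H_{276}$ and $H_{672}$. Let $\mathcal B$ consist of eight copies of $H_{348}$ and two of $H_{843}$. Then $\sum_{B\in\mathcal A}m_B=\sum_{B\in\mathcal B}m_B$.*

*Proof.* Put $\sigma_1=a+b+c$, $\sigma_2=ab+bc+ca$ and $s=1+a+ab+abc$. Starting from $1/(1-z)$ for a leaf, three applications of (9) give
$$m_{H_{abc}}=\frac{s-(3+\sigma_1+\sigma_2+a)z+(3+\sigma_1)z^2-z^3}{1-\bigl(4+\sigma_1+b(a+c+ac)\bigr)z+(6+2\sigma_1+\sigma_2)z^2-(4+\sigma_1)z^3+z^4}.$$
All four triples have $\sigma_1=15$, $\sigma_2=68$ and $b(a+c+ac)=140$. So the denominators coincide, and the numerator is an affine function of $(a,s)$. The four pairs $(a,s)$ satisfy
$$5\,(2,101)+5\,(6,133)=(40,1170)=8\,(3,112)+2\,(8,137).$$
Both families have ten members, so the identity follows. ∎

**Proof of Theorem 4.** *The constant $\kappa$.* For a rooted tree $H$ with root $o$, let $\nu(H)$ count the eigenvalues of $L(H)+e_oe_o^\top$ that are at most $\tau$. Let $H_1,H_2,\dots$ be the subtrees rooted at the children of $o$. By interlacing,
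$$\xi(H):=\nu(H)-\sum_i\nu(H_i)\in\{0,1\}.$$
Telescoping gives $\nu(T)=\sum_v\xi(T_v)$. Also, $|\nu(T)-N_T(\tau)|\le1$, because the two matrices differ in rank one. Since $\xi$ is bounded and $\mathcal T$ is almost surely finite, (F2) yields
$$N_T(\tau)/n\to\kappa:=\mathbb E\,\xi(\mathcal T)$$
in probability. By (3), $\xi=1$ on trees of height one. Hence $\kappa\ge e^{-1}(e^{1/e}-1)>0.16$. Theorem 3 gives $\kappa\le1/2$.

*Part (a).* By (F2), with probability tending to one $T$ satisfies the hypothesis of Lemma B.6. Theorem 3 then shows that no other tree agrees with $T$ up to $\tau$.

Again by (F2), some node of $T$ carries two two-node branches. Let $x$ and $y$ be their leaves. By (4), every eigenvector with eigenvalue below $\tau$ takes equal values at corresponding nodes of these branches. Exchanging only the labels $x$ and $y$ therefore gives a different tree that agrees with $T$ below $\tau$.

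The automorphism that exchanges the two whole branches fixes the adjacency matrix and all these eigenvectors. A deterministic equivariant encoder thus gives $x$ and $y$ the same latent vector. The output of an equivariant decoder is then invariant under the transposition of $x$ and $y$, whereas $T$ is not.

*Part (b).* By (F2), with probability tending to one $T$ contains a node $w$ with children $x$ and $y$ as follows. The subtrees below $x$ form two copies of $\mathcal A$, and those below $y$ form two copies of $\mathcal B$. Obtain $T'$ by moving one copy of $\mathcal A$ to $y$ and one copy of $\mathcal B$ to $x$.

Consider the four branches at $w$ with top $x$ or $y$, two in each tree. By Lemma B.7, they have the same function $F$ in (9). Let $\mu_*>0$ be the least of their four values of $\mu$. It is an absolute constant.

Let $(\lambda,u)$ be an eigenpair of either tree with $\lambda<\mu_*$. By (4) and (9),
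$$u(x)=u(y)=\frac{u(w)}{1-\lambda F(\lambda)}.$$
Each moved branch therefore sees the same value at its parent in both trees. In the eigenvalue equation at $x$ or $y$, a child branch $B$ contributes $-\lambda m_B(\lambda)u(x)$. By Lemma B.7, the move does not change the sum of these contributions. So $(\lambda,u)$ is an eigenpair of the other tree, and the trees agree below $\mu_*$.

Fix an integer $j>1/\mu_*$. By (F2), there is $c>0$ such that, with probability tending to one, at least $cn$ subtrees $T_v$ have exactly $j$ nodes. They are disjoint and pairwise non-adjacent, and each has $\mu\le1/j$. By interlacing, at least $cn$ eigenvalues lie below $\mu_*$.

To see that $T\not\cong T'$, let $\gamma(v)$ count the neighbors of $v$ that have degree four. The move preserves all degrees, and $x$ and $y$ both have degree $21$. So $\gamma$ changes only at $x$ and $y$. There it changes from $(\alpha,\alpha+16)$ to $(\alpha+8,\alpha+8)$ for some $\alpha\in\{0,1\}$. The isomorphism invariant $\sum_v\gamma(v)^2$ strictly decreases.

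*Part (c).* Fix an integer $t\ge\max(3,6/\varepsilon)$, and apply (F3) to $K_{2,t}$ rooted at a node of degree two. The two degree-$t$ nodes $x,y$ of the resulting copy have the same neighborhood in $G$. The graph $G+xy$ is planar, since $K_{2,t}+xy$ is planar and is attached by a bridge. It has one more edge than $G$, so the two graphs are not isomorphic.

By Lemma B.3, they agree below $t$. Since $\operatorname{tr}L=2|E(G)|<6n$, fewer than $6n/t\le\varepsilon n$ eigenvalues of $G$ are at least $t$. ∎
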